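# A Short Convergence Analysis of BALM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xavier, Del Bue, Agapito and Paladini proved that, when the multipliers of BALM are bounded, its limit points on the constraint manifold satisfy the first-order necessary conditions. This note gives a shorter proof that does not assume bounded multipliers. As in their analysis, the cost is continuously differentiable, the manifold is embedded, and each subproblem is solved to stationarity. The proof takes the constraint residual as a coordinate, after which no sequence of multipliers has to be shown to converge.

## 1 Introduction

BALM [3] is an augmented Lagrangian algorithm for bilinear factorization with a manifold constraint. Its convergence is analyzed in the report [10], whose main result (theorem 2 there) concerns the outer loop. We reprove that result, without its boundedness hypothesis, from a change of variables and a geometric series (see section 3). The report also has an intermediate theorem on the inner loop, with most of the proof delegated to [1]. We give a short, complete proof of that theorem too (see section 2). The two proofs are independent, and neither uses a result of [10].

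## 2 Block coordinate descent

The inner loop addresses problems of the form

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & x=(x_1,\dots,x_{m+1})\in X=X_1\times\cdots\times X_{m+1}.\end{array}\tag{1}
$$

Write $f_i(\xi;x)$ for the value of $f$ when block $i$ of $x$ is replaced by $\xi$. The hypotheses are those of [10]:

- A) $X_i=\mathbb R^{n_i}$ for $i\le m$, while $X_{m+1}\subset\mathbb R^{n_{m+1}}$ is an embedded submanifold;
- B) $f$ is $C^1$ near $X$, and $f_i(\cdot;x)$ is convex whenever $i\le m$ and $x\in X$.

A point $x\in X$ is called *regular* if each of $f_1(\cdot;x),\dots,f_m(\cdot;x)$ has exactly one minimizer.

**First-order necessary conditions.** Around each of its points, an embedded submanifold $Y$ of a Euclidean space has a *local parametrization* [8]. This is a smooth map $\varphi$ that carries an open subset of $\mathbb R^{\dim Y}$ homeomorphically onto a neighborhood of the point in $Y$, with $\operatorname{Range}D\varphi(u)$ equal to the tangent space $T_{\varphi(u)}Y$ for every $u$.

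A point $y\in Y$ is *stationary* on $Y$ for a $C^1$ function $g$ if $\nabla g(y)$ belongs to the normal space $N_yY=(T_yY)^\perp$. By the chain rule,

$$
\varphi(u)\text{ is stationary for }g\text{ on }Y\iff\nabla(g\circ\varphi)(u)=0.\tag{2}
$$

In particular, local minimizers are stationary. For problem (1), stationarity reads

$$
\nabla f_i(x_i;x)=0\quad(i\le m),\qquad\nabla f_{m+1}(x_{m+1};x)\in N_{x_{m+1}}X_{m+1}.\tag{3}
$$

**Block coordinate descent method.** Starting from $x^0\in X$, sweep $k$ updates the blocks $i=1,\dots,m+1$ in turn:

$$
x_i^{k+1}\in\arg\min_{\xi\in X_i}f_i(\xi;y^{k,i}),\qquad y^{k,i}=(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_{m+1}^k).\tag{4}
$$

**Theorem 1.** (Limit points of block coordinate descent) *Under A and B, any regular limit point of a sequence $\{x^k\}$ generated by (4) satisfies (3).*

The induction over the blocks below comes from proposition 2.7.1 in [1]. For the inductive step we use the sphere argument for minimizers of convex functions, as in lemma 2 of Hjort and Pollard [6].

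**Proof of theorem 1:** Let $x^k\to\bar x$ along an infinite index set $K$, with $\bar x$ regular. No update increases $f$, so

$$
f(\bar x)\le f(x^{k+1})\le f_i(\xi;y^{k,i})\qquad\text{for all }k,\ i\text{ and }\xi\in X_i.
$$

Hence, if $y^{k,i}\to\bar x$ along $K$, then $\bar x_i$ minimizes $f_i(\cdot;\bar x)$ over $X_i$, which gives the $i$th condition in (3). This convergence holds for $i=1$. Assuming it for some $i\le m$, we obtain it for $i+1$ by showing that $x_i^{k+1}\to\bar x_i$ along $K$.

Fix $\delta>0$. By regularity, $f_i(\xi;\bar x)>f_i(\bar x_i;\bar x)$ on the sphere $\|\xi-\bar x_i\|=\delta$. The sphere is compact and $f$ is continuous, so for all large $k\in K$ we have $f_i(\xi;y^{k,i})>f_i(\bar x_i;y^{k,i})$ on the whole sphere. On the segment from $\bar x_i$ to the minimizer $x_i^{k+1}$, however, the convex function $f_i(\cdot;y^{k,i})$ never exceeds its value at $\bar x_i$. The segment therefore misses the sphere, and $\|x_i^{k+1}-\bar x_i\|<\delta$. $\blacksquare$

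**Application to BALM.** The inner loop, as formulated in [10], runs (4) over the blocks $(z,S,M,N)$ of the cost

$$
\|Y(z)-SM\|^2-\operatorname{tr}\big(R^\top(M-N)\big)+\frac\sigma2\|M-N\|^2.
$$

Here $z$ fills the missing entries of the data matrix $Y(z)$, and $N$ ranges over a product of copies of a set $\mathcal M$. The cost is a polynomial and is convex in each of $z$, $S$ and $M$ separately. Thus theorem 1 applies whenever $\mathcal M$ is an embedded submanifold. Three such sets from computer vision are treated in [10].

## 3 BALM

Now let $f:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$ be $C^1$, and let $X\subset\mathbb R^{n_2}$ be an embedded submanifold. To minimize $f$ over $\mathbb R^{n_1}\times X$, BALM duplicates the constrained variable:

$$
\begin{array}{ll}\text{minimize} & f(x_1,x_2)\\ \text{subject to} & x_2=x_3,\quad x_3\in X.\end{array}\tag{5}
$$

Near a point $\bar x_3\in X$, write $X$ as the zero set of a submersion $h$, so that $N_{\bar x_3}X=\operatorname{Range}\nabla h(\bar x_3)$ [8]. The first-order conditions for (5), numbered (23)–(26) in [10], ask for $\bar\alpha$ and $\bar\beta$ such that

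$$
\begin{gathered}
\nabla_{x_1}f(\bar x_1,\bar x_2)=0,\qquad\nabla_{x_2}f(\bar x_1,\bar x_2)+\bar\alpha=0,\qquad-\bar\alpha+\nabla h(\bar x_3)\bar\beta=0,\\
\bar x_2=\bar x_3,\qquad h(\bar x_3)=0.
\end{gathered}\tag{6}
$$

Eliminating $\bar\alpha$ and $\bar\beta$ shows that (6) is equivalent to

$$
\bar x_2=\bar x_3,\quad\text{and}\quad(\bar x_1,\bar x_2)\text{ is stationary for }f\text{ on }\mathbb R^{n_1}\times X.\tag{7}
$$

**Augmented Lagrangian approach.** On the manifold $\Omega=\mathbb R^{n_1}\times\mathbb R^{n_2}\times X$, the method works with

$$
L_\sigma(x;\lambda)=f(x_1,x_2)-\lambda^\top(x_2-x_3)+\frac\sigma2\|x_2-x_3\|^2.
$$

We denote the output of iteration $k$ by $x^k$ (it is $x^{k+1}$ in [10]).

> **Algorithm 3.1** (outer loop of BALM)
>
> Choose $\sigma^0>0$, $\lambda^0\in\mathbb R^{n_2}$, $\gamma>1$ and $\eta\in(0,1)$. Put $\epsilon_{\rm best}=+\infty$. For $k=0,1,2,\dots$:
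>
> 1. Find a stationary point $x^k$ of $L_{\sigma^k}(\cdot;\lambda^k)$ on $\Omega$, and put $r^k=x_2^k-x_3^k$.
> 2. If $\|r^k\|^2<\eta\,\epsilon_{\rm best}$ (*success*), put $\lambda^{k+1}=\lambda^k-\sigma^kr^k$, $\ \sigma^{k+1}=\sigma^k$ and $\epsilon_{\rm best}=\|r^k\|^2$.
> 3. Otherwise (*failure*), put $\lambda^{k+1}=\lambda^k$ and $\sigma^{k+1}=\gamma\sigma^k$.

In [10], step 1 asks for a minimizer, and a closing remark extends the theorem to stationary points. The formulation above covers both.

**Theorem 2.** (Limit points of the augmented Lagrangian method) *Let $f$ be $C^1$, let $X$ be an embedded submanifold, and let $\{x^k\}$ be generated by algorithm 3.1. Then (6) holds at every limit point $\bar x\in\Omega$ of $\{x^k\}$, whether or not $\{\lambda^k\}$ is bounded.*

Limit points are taken in $\Omega$ in [10] as well, since (6) is formulated only for $\bar x_3\in X$. This is automatic when $X$ is closed (see also remark 2 below).

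The proof in [10] follows proposition 4.2.2 in [1] and constructs $\bar\alpha$ and $\bar\beta$ as limits. It applies the Lagrange multiplier theorem to each subproblem and extracts a convergent subsequence of $\{\lambda^k\}$. It then proves that two further sequences converge, one of them by inverting the Gram matrix of $\nabla h$. Recent analyses of safeguarded methods for general constraints [2, 7] go through asymptotic stationarity followed by a constraint qualification. The proof below needs none of these steps. There is also a short classical argument that compares cost values (proposition 4.2.1 in [1]), but it requires global minimizers and bounded multipliers, so it does not give theorem 2.

Two older ideas lie behind our proof. One is Everett's observation [5] that a minimizer of a Lagrangian exactly solves the problem whose constraint is shifted by its own residual; see [9] for the perturbation view of augmented Lagrangians. The other, due to Conn, Gould and Toint [4, section 4], is that conditional multiplier updates force $\lambda^k/\sigma^k\to0$ when $\sigma^k\to\infty$. For algorithm 3.1 this reduces to the single line (10), an instance of Kronecker's lemma on series. Under the boundedness hypothesis of [10], that line can be skipped.

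**Proof of theorem 2:** Let $x^k\to\bar x$ along an infinite index set $K$, and put $\bar r=\bar x_2-\bar x_3$. Take a local parametrization $\varphi$ of $X$ around $\bar x_3$, and write $w=(x_1,u)$. Then

$$
(w,r)\mapsto\big(x_1,\ \varphi(u)+r,\ \varphi(u)\big)
$$

is a local parametrization of $\Omega$ around $\bar x$. For large $k\in K$, the iterate $x^k$ has coordinates $(w^k,r^k)$, and these tend to the coordinates $(\bar w,\bar r)$ of $\bar x$. In these coordinates,

$$
L_\sigma=F(w,r)-\lambda^\top r+\frac\sigma2\|r\|^2,\qquad\text{where }F(w,r)=f\big(x_1,\varphi(u)+r\big).\tag{8}
$$

By (2), the stationarity of $x^k$ means that

$$
\nabla_wF(w^k,r^k)=0,\qquad r^k=\frac{\lambda^k-\nabla_rF(w^k,r^k)}{\sigma^k}.\tag{9}
$$

Since $F$ is $C^1$, the first equation gives $\nabla_wF(\bar w,\bar r)=0$. If $\bar r=0$, this is (7), again by (2).

Suppose instead that $\bar r\ne0$, and let $J$ be the set of successful iterations. From one success to the next, $\|r^j\|$ is multiplied by at most $\sqrt\eta<1$, so $\sum_{j\in J}\|r^j\|<\infty$. Since $r^k\to\bar r\neq0$ along $K$, all large $k\in K$ are failures, and therefore $\sigma^k\uparrow\infty$. Summing the multiplier updates gives

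$$
\frac{\|\lambda^k-\lambda^0\|}{\sigma^k}\le\sum_{j\in J,\ j<k}\frac{\sigma^j}{\sigma^k}\,\|r^j\|\longrightarrow0,\tag{10}
$$

because the $j$th term tends to $0$ and is dominated by the summable quantity $\|r^j\|$. Thus $\lambda^k/\sigma^k\to0$. As $\nabla_rF(w^k,r^k)$ converges along $K$, the second equation in (9) yields $\bar r=0$, a contradiction. $\blacksquare$

**Remarks.**

1. If every $x^k$ is a global minimizer of its subproblem, then every limit point $\bar x\in\Omega$ is a global minimizer of (5). Indeed, for $(y_1,y_2)\in\mathbb R^{n_1}\times X$, the point $(y_1,y_2+r^k,y_2)\in\Omega$ has the same residual as $x^k$. Hence $f(x_1^k,x_2^k)\le f(y_1,y_2+r^k)$, and the claim follows by taking limits along $K$, where $r^k\to0$.

2. When $X$ is not closed, the iterates can converge to a point outside $\Omega$, even with global minimizers and bounded multipliers. Take
$$
X=\{(t,0):t\ne0\},\qquad f\big(x_1,(a,b)\big)=x_1^2+\tfrac12(a-b)^2+\tfrac12b^2,
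$$
with $\lambda^0=(0,1)$, $\sigma^0=1$ and $\eta=\tfrac12$. For $\sigma=1$ and $\lambda=(0,\ell)$ with $\ell>0$, the subproblem has the unique minimizer $x_1=0$, $a=b=t=\ell/2$, with residual $(0,\ell/2)$. So every iteration succeeds and halves $\ell$, and $x_3^k\to0\notin X$. The condition $\bar x\in\Omega$ therefore cannot be dropped, here or in [10].

**Application to BALM.** The outer loop of [3] is the case $x_1=(z,S)$, $x_2=M$, $x_3=N$, with $f=\|Y(z)-SM\|^2$ and $X=\mathcal M\times\cdots\times\mathcal M$. Suppose that $\mathcal M$ is an embedded submanifold and that each $x^k$ is a regular limit point of the inner loop. By theorem 1, $x^k$ is stationary, as step 1 requires. By theorem 2, every limit point of the outer loop with $N\in X$ then satisfies the first-order conditions, with no assumption on the multipliers.
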